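# PARTIAL REGULARITY FOR NONCONVEX MULTISTATE CONTROL PROBLEMS IN THE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothness of optimal diffusion matrices in dimension $N\ge2$, for smooth sources and an arbitrary smooth integral cost of the states, without perimeter or gradient penalization. For mixtures of a compact manifold of materials and any number of states, we prove that an optimal control is unmixed and $C^\infty$ near almost every point where the lamination optimality condition holds strictly. For the orientation of a crystal with one state, no strictness is needed. Where the source and the derivative of the cost do not vanish, the state, the adjoint state and their fluxes are then $C^\infty$ outside a relatively closed null set, whose Hausdorff dimension is less than $N$ if $N\ge3$. We give applications to identification and to two-phase design.

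**Key words.** control in the coefficients, partial regularity, quasiconvexity, singular set

**AMS subject classifications.** 49N60, 49K20, 49J45

## 1. Introduction

We ask whether an optimal material, sought among measurable ones, must be smooth. The problem is

$$\min\int_\Omega\big(F(x,y_1,\dots,y_k)+s\big)\,dx \tag{1.1}$$

over all measurable $(A,s):\Omega\to K$, where

$$-\operatorname{div}A\nabla y_i=f_i\ \text{ in }\Omega,\qquad y_i\in H_0^1(\Omega),\qquad 1\le i\le k. \tag{1.2}$$

The set $\Omega\subset\mathbf R^N$, $N\ge2$, is open and bounded, and $F$ and the $f_i$ are smooth. The compact set $K$ consists of pairs formed by a positive definite symmetric matrix and its price. The choice $F=\sum_i|y_i-\bar y_i(x)|^2$ gives the identification of a material from $k$ observations.

Let $p_i$ be the adjoint states and $C$ the symmetric part of $\sum_i\nabla y_i\otimes\nabla p_i$. For $H$-closed sets without prices, Casado-Díaz, Couce-Calvo and Martín-Gómez [7, Corollary 4.15] proved that an optimal control satisfies

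$$C:(A-B)+\frac{(A-B)C(A-B)\xi\cdot\xi}{B\xi\cdot\xi}\ge0 \tag{1.3}$$

for all admissible $B$ and all $\xi\ne0$. In examples they use this to write $A$ in terms of $C$, and so obtain a nonlinear system for $(y,p)$. For one state, such systems go back to Murat and Tartar [20]. They only provide measurable fields. Even when they are elliptic, no general theorem gives more, because elliptic systems can have Lipschitz solutions which are nowhere $C^1$ [19].

Smoothness results are known for energy functionals, where $p=\pm y$ and the problem reduces to a convex one (see, e.g., [5], [6]). They are also known for energy problems with a perimeter term [3], [16]. General integral costs are treated in [4] when the control is the domain. To our knowledge, there is no regularity theory for (1.1) with a general cost. Our aim is to give one, and we proceed as follows.

In section 3 we prove a necessary condition of variational type. A suitable combination of the gradients and fluxes of $y$ and $p$ almost minimizes, on small balls, an integral whose integrand depends only on $K$. The underlying device is to write a non-self-adjoint response as a difference of energies and to dualize one of them. It is classical in the theory of bounds (see [17], [9], [8], and [18] for the link with quasiconvexity).

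In section 4 we deduce a regularity criterion. The method is that of Evans [12]. Its versions for local hypotheses, almost minimizers and differential constraints are due to [1], [11] and [10], respectively. We need the three features together, so we include the proof.

In section 5 we consider all composites of a compact manifold of materials, for example of finitely many crystals which can be rotated. Our first main result, Theorem 5.3, holds for every $N$ and $k$. It says that *almost every point where (1.3) is strict, in the sense of Definition 5.2, has a neighborhood in which the optimal control is unmixed and $C^\infty$.*

In section 6 we treat the orientation of one crystal for $k=1$, with no strictness assumption. Our second main result, Theorem 6.4, says that *in the open set where $f$ and $\partial_yF(x,y(x))$ do not vanish, $y$, $p$ and their fluxes are $C^\infty$ outside a relatively closed null set. For $N\ge3$ this set has dimension at most $N-\delta$,* with $\delta>0$ depending only on $N$ and the ellipticity constants. The idea of using porosity comes from Kristensen and Mingione [15], who assume that the minimizer is Lipschitz. Here the gradients may be unbounded, and the problem degenerates when either of them is small.

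In section 7 we give two applications. In identification under the sole constraint $\alpha I\le A\le\beta I$, the optimal matrix is smooth near almost every point where $\det C\ne0$. For two isotropic materials and one state, we work where $\nabla y,\nabla p\neq0$. We obtain smoothness near almost every point of the pure zones where the switching function is not zero, and of the mixed zones if the price has positive second derivative.

Mixed zones with free proportions and a linear price are not covered. Also, the amounts of the materials are controlled through prices and not through integral constraints.

## 2. Notation

We denote by $\mathcal M=\mathcal M(\alpha,\beta)$ the set of symmetric matrices with spectrum in $[\alpha,\beta]$, where $0<\alpha\le\beta$. We assume that $K\subset\mathcal M\times\mathbf R$ is compact, $f_i\in C^\infty(\overline\Omega)$ and $F\in C^\infty(\overline\Omega\times\mathbf R^k)$. We write $L_A=-\operatorname{div}(A\nabla\,\cdot)$.

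Throughout, $(A,s)$ is a solution of (1.1) and $y$ is its state. The states of all controls are uniformly bounded and locally Hölder continuous. Hence $q_i=\partial_{y_i}F(\cdot,y)$ is bounded and continuous. The adjoint states are given by $L_Ap_i=q_i$, $p_i\in H_0^1(\Omega)$. A *Lebesgue point* means an $L^2$ Lebesgue point of $A$, $\nabla y$ and $\nabla p$.

Balls are denoted by $D$ or $D_r(x)$, with $D_r=D_r(0)$, and $Y=(0,1)^N$. The letters $c$ and $\Lambda$ denote positive constants which may change from line to line.

We put $Z=(\mathbf R^N)^k\times(\mathbf R^N)^k$. For $z=(e,j)\in Z$ and $B\in\mathcal M$, let

$$\Phi_B(z)=\sum_i\big(Be_i\cdot e_i+B^{-1}j_i\cdot j_i\big).$$

If $j_i=Aw_i$ and $C=\sum_i(w_i\otimes w_i-e_i\otimes e_i)$, a direct computation gives

$$\Phi_B(z)-\Phi_A(z)=C:(A-B)+\sum_iB^{-1}(B-A)w_i\cdot(B-A)w_i. \tag{2.1}$$

Since $\mathcal M$ is convex, it follows that

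$$A\text{ minimizes }B\mapsto\Phi_B(z)\text{ on }\mathcal M\iff A\text{ maximizes }B\mapsto C:B\text{ on }\mathcal M. \tag{2.2}$$

The space $\mathcal T(D)$ consists of the fields $(e,j)\in L^2(\mathbf R^N,Z)$ which vanish outside $D$ and satisfy $\operatorname{curl}e=0$ and $\operatorname{div}j=0$ in $\mathbf R^N$. They have zero mean, and $e=\nabla\varphi$ with $\varphi\in H_0^1(D)^k$. The space $\mathcal T_\sharp$ consists of the $Y$-periodic $L^2$ fields of zero mean satisfying the same equations.

Standard elliptic estimates and iteration lemmas can be found in [14], and the basic properties of $H$-convergence in [2].

## 3. A variational optimality condition

DEFINITION 3.1. *We set*

$$W(z)=\min_{(B,t)\in K}\big(\Phi_B(z)+t\big).$$

*For $\lambda>0$ we define*

$$u=\tfrac12(\lambda y-p/\lambda),\quad v=\tfrac12(\lambda y+p/\lambda),\quad f^\pm=\tfrac12(\lambda f\pm q/\lambda),\quad z^\lambda=(\nabla u,A\nabla v).$$

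Thus $L_Au=f^-$, $L_Av=f^+$ and $C=\sum_i(\nabla v_i\otimes\nabla v_i-\nabla u_i\otimes\nabla u_i)$. Moreover,

$$|W(z)-W(z')|\le\Lambda(|z|+|z'|)|z-z'|. \tag{3.1}$$

THEOREM 3.2. *There is $\kappa=\kappa(N,\alpha,\beta)>0$, with $\kappa>1$ if $N\ge3$, with the following property. For every open $\omega\Subset\Omega$ there is $\Lambda$ such that*

$$\int_DW(z^\lambda)\le\int_DW(z^\lambda+\zeta)-2\int_Df^-\cdot\varphi+\Lambda r^\kappa\int_D|\nabla y|^2 \tag{3.2}$$

*for every $\lambda>0$, every ball $D\subset\omega$ of radius $r\le1$, and every $\zeta=(\nabla\varphi,\psi)\in\mathcal T(D)$. Moreover, a.e. in $\Omega$,*

$$\Phi_A(z^\lambda)+s=W(z^\lambda)\qquad\forall\lambda>0. \tag{3.3}$$

*Proof.* Choose a measurable control $(A',s')$ which attains $W(z^\lambda+\zeta)$ in $D$ and equals $(A,s)$ elsewhere. Let $y'$ be its state, and let $G'$ be the inverse of $L_{A'}$ with Dirichlet conditions. Since $G'$ is symmetric,

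$$\int q\cdot y'=\langle f^+,G'f^+\rangle-\langle f^-,G'f^-\rangle.$$

We bound the first term by the complementary energy of $A\nabla v+\psi$, whose divergence is $-f^+$. We bound the second, together with its sign, by the potential energy of $u+\varphi$. This gives

$$\int q\cdot y'\le\int_\Omega\big(\Phi_{A'}(z^\lambda+\zeta)-2f^-\cdot(u+\varphi)\big).$$

The same formula is an equality for the control $A$ and $\zeta=0$. On the other hand, optimality and Taylor's formula give

$$0\le\int q\cdot(y'-y)+\int_D(s'-s)+\Lambda\|y'-y\|_{L^2}^2.$$

Therefore

$$\int_D\big(\Phi_A(z^\lambda)+s\big)\le\int_DW(z^\lambda+\zeta)-2\int_Df^-\cdot\varphi+\Lambda\|y'-y\|_{L^2}^2. \tag{3.4}$$

To estimate the last term, take $h\in L^2(\Omega)$ and compare $G'h$ with its $A'$-harmonic replacements. De Giorgi's theorem gives $\sigma=\sigma(N,\alpha,\beta)>0$ such that, for $\rho<R$ and $D_R(x)\subset\Omega$,

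$$\int_{D_\rho(x)}|\nabla G'h|^2\le\Lambda\Big(\frac\rho R\Big)^{N-2+2\sigma}\int_{D_R(x)}|\nabla G'h|^2+\Lambda R^2\|h\|_{L^2}^2.$$

By iteration, $\int_D|\nabla G'h|^2\le\Lambda r^\kappa\|h\|_{L^2}^2$ for any fixed $\kappa<\min\{2,N-2+2\sigma\}$. Since

$$\int(y_i'-y_i)h=-\int_D(A'-A)\nabla y_i\cdot\nabla G'h,$$

we obtain $\|y'-y\|_{L^2}^2\le\Lambda r^\kappa\int_D|\nabla y|^2$.

Now (3.2) follows from (3.4) and $W\le\Phi_A+s$. Taking $\zeta=0$ in (3.4) and shrinking $D$ gives (3.3) a.e. for all rational $\lambda$, and then for all $\lambda$ by continuity. $\square$

DEFINITION 3.3. *Let $\gamma=\min\{\kappa,1\}$. A field $z=(e,j)\in L^2(O,Z)$ is a $\mu$-minimizer in an open set $O$ if $\operatorname{curl}e=0$, $\|\operatorname{div}j\|_\infty\le\mu$, and*

$$\int_DW(z)\le\int_DW(z+\zeta)+\mu r^\gamma\int_D\big(1+|z|^2+|\zeta|^2\big)$$

*for all balls $D\subset O$ of radius $r\le1$ and all $\zeta\in\mathcal T(D)$.*

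We have $\lambda|\nabla y|\le\Lambda|z^\lambda|$ and $\int_D|\varphi|\le\Lambda r\int_D|\zeta|$. So by (3.2), $z^\lambda$ is a $\mu$-minimizer in $\omega$ for some $\mu$. Also, if $z$ is a $\mu$-minimizer and $R\le1$, then $z(x_0+R\,\cdot)$ is a $\mu R^\gamma$-minimizer.

## 4. A regularity criterion

DEFINITION 4.1. *A point $z_0\in Z$ is nondegenerate if $W$ is $C^\infty$ near $z_0$ and, for some $c>0$,*

$$\int_{D_1}\big(W(z_0+\zeta)-W(z_0)\big)\ge c\int_{D_1}|\zeta|^2\qquad\forall\zeta\in\mathcal T(D_1). \tag{4.1}$$

In this section we fix such a point and write

$$W_{z_1}(\zeta)=W(z_1+\zeta)-W(z_1)-DW(z_1)\cdot\zeta.$$

LEMMA 4.2. *If $U$ is a small enough closed ball centered at $z_0$, then, uniformly for $z_1\in U$,*

$$|W_{z_1}(\zeta)-W_{z_1}(\zeta')|\le\Lambda(|\zeta|+|\zeta'|)|\zeta-\zeta'|\qquad\forall\zeta,\zeta'\in Z, \tag{4.2}$$

$$\int W_{z_1}(\zeta)\ge c\int|\zeta|^2,\qquad\int D^2W(z_1)\zeta\cdot\zeta\ge2c\int|\zeta|^2\qquad\forall\zeta\in\mathcal T(D_1). \tag{4.3}$$

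*Proof.* For small $\zeta,\zeta'$, (4.2) follows from Taylor's formula. Otherwise it follows from (3.1). The same two cases give

$$|W_{z_1}(\zeta)-W_{z_0}(\zeta)|\le\Lambda|z_1-z_0||\zeta|^2.$$

Together with (4.1), this proves the first inequality in (4.3). For the second, replace $\zeta$ by $t\zeta$ and let $t\to0$. $\square$

We fix such a ball $U$, with $W$ smooth in a neighborhood of it.

LEMMA 4.3. *Let $\zeta=(e,j)\in L^2(D_1,Z)$, with $\operatorname{curl}e=0$ and $\operatorname{div}j\in L^2$. Let $\frac12\le r<t\le1$. Let $\chi\in C_c^\infty(D_t,[0,1])$ equal $1$ on $D_r$, with $\|\chi\|_{C^2}\le\Lambda(t-r)^{-2}$. Then there is $\tilde\zeta\in\mathcal T(D_t)$ such that*

$$\|\tilde\zeta-\chi\zeta\|_{L^2}\le\Lambda(t-r)^{-2}\|\zeta\|_{H^{-1}(D_1)}+\Lambda\|\operatorname{div}j\|_{L^2}.$$

*Proof.* Write $e=\nabla\varphi$ with $\varphi$ of zero mean. By Nečas' inequality, $\|\varphi\|_{L^2}\le\Lambda\|e\|_{H^{-1}}$. Let $\pi$, of zero mean, solve $\Delta\pi=\operatorname{div}(\chi j)$ in $D_t$ with homogeneous Neumann condition. Take $\tilde\zeta=(\nabla(\chi\varphi),\chi j-\nabla\pi)$, extended by zero. The estimate follows from

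$$\int|\nabla\pi|^2=-\int\pi\,\nabla\chi\cdot j-\int\pi\chi\operatorname{div}j.\qquad\square$$

LEMMA 4.4. *If $z$ is a $\mu$-minimizer in $D_1$, $\mu\le1$ and $z_1\in U$, then*

$$\int_{D_{1/2}}|z-z_1|^2\le\Lambda\|z-z_1\|_{H^{-1}(D_1)}^2+\Lambda\mu\big(1+\|z\|_{L^2(D_1)}^2\big).$$

*Proof.* Apply Lemma 4.3 to $\zeta=z-z_1$, and set

$$X=\int_{D_t}|\zeta|^2,\qquad X'=\int_{D_t}|\zeta-\tilde\zeta|^2,\qquad m=\mu\big(1+\|z\|_{L^2(D_1)}^2\big).$$

Comparing $z$ with $z-\tilde\zeta$ gives $\int_{D_t}W_{z_1}(\zeta)\le\Lambda(X'+m)$. By (4.3) and (4.2),

$$c\big(\tfrac12X-X'\big)\le\int W_{z_1}(\tilde\zeta)\le\int_{D_t}W_{z_1}(\zeta)+\Lambda\big(\sqrt{XX'}+X'\big).$$

Hence $X\le\Lambda(X'+m)$, and so

$$\int_{D_r}|\zeta|^2\le\Lambda\int_{D_t\setminus D_r}|\zeta|^2+\Lambda(t-r)^{-4}\|\zeta\|_{H^{-1}}^2+\Lambda m.$$

Filling the hole and iterating in $r$ and $t$ proves the lemma. $\square$

Let $U'$ be the ball concentric with $U$ of half its radius. Let $E(r)$ denote the mean over $D_r$ of $|z-z_r|^2$, where $z_r$ is the mean of $z$ over $D_r$.

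LEMMA 4.5. *There is $\Lambda_*$ such that for every $\tau\in(0,\frac14)$ there is $\varepsilon>0$ with the following property. If $z$ is a $\mu$-minimizer in $D_1$, its mean belongs to $U'$, and $E(1)\le\varepsilon$, then*

$$E(\tau)\le\Lambda_*\tau^2E(1)+\mu/\varepsilon.$$

*Proof.* Suppose that the statement fails for $\varepsilon=1/n$, with $\mu_n$-minimizers $z_n$ of means $\bar z_n\to\bar z$. Put $\eta_n^2=E_n(1)\to0$. Since $E_n(\tau)\le\tau^{-N}\eta_n^2$, we have $\eta_n>0$ and $\mu_n/\eta_n^2\to0$. For a subsequence,

$$\zeta_n=(z_n-\bar z_n)/\eta_n\rightharpoonup\zeta=(e,j)\quad\text{in }L^2,\qquad\operatorname{curl}e=0,\quad\operatorname{div}j=0.$$

For $\psi\in\mathcal T(D_1)\cap C_c^\infty$, almost minimality gives

$$\liminf_n\ \eta_n^{-2}\int\Big(W_{\bar z_n}\big(\eta_n(\zeta_n+\psi)\big)-W_{\bar z_n}(\eta_n\zeta_n)\Big)\ge0.$$

The set $\{|\zeta_n|>\eta_n^{-1/2}\}$ has measure tending to zero, so its contribution tends to zero by (4.2). On its complement we use Taylor's formula. With $Q=D^2W(\bar z)$, we obtain $\int Q(\zeta+\psi/2)\cdot\psi\ge0$. Scaling $\psi$ gives $\int Q\zeta\cdot\psi=0$. Thus

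$$\operatorname{curl}e=0,\quad\operatorname{div}j=0,\quad\operatorname{div}(Q\zeta)_1=0,\quad\operatorname{curl}(Q\zeta)_2=0, \tag{4.4}$$

where the subscripts refer to the two factors of $Z$.

This system has an injective symbol. Indeed, at a frequency $\xi\neq0$, the first two equations say that the amplitude $\hat\zeta$ belongs to

$$Z_\xi=\{(e,j):e_i\parallel\xi,\ j_i\perp\xi\}.$$

The last two say that $Q\hat\zeta\perp Z_\xi$. But $Q\ge2c$ on $Z_\xi$, as one sees by applying Lemma 4.3 and (4.3) to $\hat\zeta\sin(l\,\xi\cdot x)$ and letting $l\to\infty$. Consequently $|\nabla\zeta|\le\Lambda$ in $D_{1/2}$.

Finally, apply Lemma 4.4 to $z_n(2\tau\,\cdot)$ with $z_1=\bar z_n+\eta_n\zeta(0)$. Weak convergence in $L^2$ implies strong convergence in $H^{-1}$, so

$$\limsup_nE_n(\tau)/\eta_n^2\le\Lambda\tau^2,$$

with $\Lambda$ independent of $\tau$. This is a contradiction if $\Lambda_*>\Lambda$. $\square$

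THEOREM 4.6. *There is $\varepsilon_0>0$ such that every $\mu$-minimizer $z$ in $D_1$ with*

$$\|z-z_0\|_{H^{-1}(D_1)}^2+\mu\big(1+\|z\|_{L^2(D_1)}^2\big)\le\varepsilon_0$$

*is Hölder continuous in $D_{1/4}$, with values in $U$.*

*Proof.* By Lemma 4.4, $z-z_0$ is small in $L^2(D_{1/2})$. Fix $\tau$ with $\Lambda_*\tau^2\le\tau^\gamma/2$. For $x\in D_{1/4}$, let $E_l$ be the mean square oscillation of $z$ on $D_{\tau^l/4}(x)$. As long as Lemma 4.5 applies,

$$E_{l+1}\le\tfrac12\tau^\gamma E_l+\mu\tau^{\gamma l}/\varepsilon,\qquad\text{and so}\qquad E_l\le\tau^{\gamma l}\big(E_0+2\mu\tau^{-\gamma}/\varepsilon\big).$$

Consecutive means differ by at most $\tau^{-N/2}E_l^{1/2}$. Thus, if $\varepsilon_0$ is small, the hypotheses of Lemma 4.5 hold for every $l$ by induction. Campanato's theorem finishes the proof. $\square$

PROPOSITION 4.7. *Suppose that, for some $\lambda$, the field $z^\lambda$ is Hölder continuous with values in $U$ in an open subset of $\Omega$. Then $z^\lambda$, $y$, $p$, $A\nabla y$ and $A\nabla p$ are $C^\infty$ there.*

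*Proof.* Write $z=z^\lambda=(e,j)$. Since $W\le\Phi_A+s$, with equality at $z$, we have $DW(z)=2(A\nabla u,\nabla v)$. Hence $y$ and $f^\pm$ are $C^1$, and

$$\operatorname{curl}e=0,\quad\operatorname{div}j=-f^+,\quad\operatorname{div}D_eW(z)=-2f^-,\quad\operatorname{curl}D_jW(z)=0. \tag{4.5}$$

We first show that $z\in H^1_{loc}$. We work in a small ball centered at $x_1$, with a fixed cut-off $\chi$. Let $\zeta$ be a difference quotient of $z$. The corresponding quotient of $DW(z)$ is $Q(x)\zeta$, where $Q(x)$ is uniformly close to $D^2W(z(x_1))$.

The difference quotients of $u$, $v$ and $f^\pm$ are bounded. So an integration by parts gives

$$\int\chi^2Q\zeta\cdot\zeta\le\Lambda\big(1+\|\chi\zeta\|_{L^2}\big).$$

Also, $\zeta$ is bounded in $H^{-1}$, so Lemma 4.3 and (4.3) give

$$\int\chi^2Q\zeta\cdot\zeta\ge c\|\chi\zeta\|_{L^2}^2-\Lambda.$$

Hence $\chi\zeta$ is bounded in $L^2$, as required.

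Now (4.5) has the form $a(z)\nabla z=h$, where $a$ is smooth and has an injective symbol, as in (4.4). Then

$$\operatorname{div}\big(a(z)^ta(z)\nabla z\big)=\operatorname{div}\big(a(z)^th\big)$$

is a system satisfying the Legendre–Hadamard condition. If $z\in C^{m,\vartheta}$, its coefficients and $a(z)^th$ are in $C^{m,\vartheta}$. Schauder's estimates give $z\in C^{m+1,\vartheta}$, and we conclude by induction. $\square$

Applying Theorem 4.6 to $z^\lambda(x_0+R\,\cdot)$ with $R$ small, we obtain the criterion.

COROLLARY 4.8. *Let $x_0$ be a Lebesgue point, and suppose that $z^\lambda(x_0)$ is nondegenerate for some $\lambda$. Then $z^\lambda$, $y$, $p$, $A\nabla y$ and $A\nabla p$ are $C^\infty$ near $x_0$.*

## 5. Mixtures of materials

Let $\mathcal S\subset\mathcal M$ be a finite disjoint union of compact smooth submanifolds without boundary, isolated points being allowed. Let $g\in C^\infty(\mathcal S)$ be the price.

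Every periodic measurable $\mathcal S$-valued function has a homogenized matrix $B$ and a distribution of values $\nu$. Let $\mathcal G$ be the closure of the set of these pairs $(B,\nu)$. Its elements satisfy

$$B\le\int S\,d\nu(S),\qquad B^{-1}\le\int S^{-1}d\nu(S). \tag{5.1}$$

In this section we take

$$K=\Big\{\Big(B,\int g\,d\nu\Big):(B,\nu)\in\mathcal G\Big\}.$$

This is the usual relaxation of the problem with materials in $\mathcal S$ (see [2], [21]). We denote by $\nu_x$ any distribution associated with $(A(x),s(x))$.

For a function $V$ on $Z$, let $\mathcal QV(z)=\inf_{\zeta\in\mathcal T_\sharp}\int_YV(z+\zeta)$. If $B$ is the homogenized matrix of $S(\cdot)$, the primal and dual cell formulas give

$$\Phi_B(z)=\min_{\zeta\in\mathcal T_\sharp}\int_Y\Phi_{S(x)}(z+\zeta)\,dx. \tag{5.2}$$

Therefore $W=\mathcal QW^0$, where $W^0(z)=\min_{S\in\mathcal S}(\Phi_S(z)+g(S))$.

We use the following result of Fonseca and Müller [13, Proposition 3.4]. If $V$ is continuous, with quadratic growth from above and below, then

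$$\int_Y\mathcal QV(z+\zeta)\ge\mathcal QV(z)\qquad\forall z\in Z,\ \forall\zeta\in\mathcal T_\sharp. \tag{5.3}$$

LEMMA 5.1. *Suppose that $W^0$ is smooth near $z_0$ and that*

$$\int_YW^0(z_0+\zeta)\ge W^0(z_0)+c\int_Y|\zeta|^2\qquad\forall\zeta\in\mathcal T_\sharp. \tag{5.4}$$

*Then $z_0$ is nondegenerate. Moreover, if $z$ is near $z_0$ and $(B,\nu)\in\mathcal G$ attains $W(z)$, then $\nu$ is carried by the materials which attain $W^0(z)$.*

*Proof.* By the proof of Lemma 4.2, (5.4) holds at all $z$ near $z_0$, with a smaller constant. So $W=W^0$ near $z_0$.

Let $V=W^0-c|\cdot-z_0|^2$ with $c$ small. Then $\mathcal QV(z_0)=W(z_0)$, and Jensen's inequality gives $W\ge\mathcal QV+c|\cdot-z_0|^2$. By (5.3), inequality (5.4) holds for $W$. This implies (4.1).

For the last assertion, approximate $(B,\nu)$ by periodic mixtures, and let $\zeta_n$ be the minimizers in (5.2). Inequality (5.4) at $z$ forces $\zeta_n\to0$ in $L^2$. Hence $\int(\Phi_S(z)+g(S))\,d\nu=W^0(z)$. $\square$

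DEFINITION 5.2. *A Lebesgue point $x_0$ is strict if $A=A(x_0)$ belongs to $\mathcal S$ and there is $c>0$ such that, with $C=C(x_0)$, every $(B,\nu)\in\mathcal G$ satisfies*

$$C:(A-B)+\Big(\max_{\xi\ne0}\frac{(A-B)C(A-B)\xi\cdot\xi}{B\xi\cdot\xi}\Big)^++\int\big(g(S)-g(A)\big)d\nu\ge c\int|S-A|^2d\nu. \tag{5.5}$$

For $g=0$ and $c=0$, (5.5) follows from the necessary condition (1.3). Strictness asks that the inequality survive a small quadratic discount on the other materials.

THEOREM 5.3. *Every strict point has a neighborhood in which $\nu_x$ is the Dirac mass at $A(x)$ for a.e. $x$, and in which $A$, $y$ and $p$ are $C^\infty$.*

*Proof.* Let $A=A(x_0)$ and $z_0=z^1(x_0)=(e,Aw)$. By the Cauchy–Schwarz inequality and $C\le\sum_iw_i\otimes w_i$, the last term of (2.1) is at least the second term of (5.5). Thus

$$\Phi_B(z_0)+\int g\,d\nu\ge\Phi_A(z_0)+g(A)+c\int|S-A|^2d\nu\qquad\forall(B,\nu)\in\mathcal G. \tag{5.6}$$

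Taking Dirac masses, we see that $A$ is the unique minimizer of $\Phi_S(z_0)+g(S)$ on $\mathcal S$, and that the Hessian there is positive definite. By compactness and the implicit function theorem, $W^0(z)$ is attained, for $z$ near $z_0$, at a single point $\hat S(z)$ which depends smoothly on $z$. In particular $W^0$ is smooth near $z_0$.

To prove (5.4), let $\zeta\in\mathcal T_\sharp$ and choose a measurable $S(x)$ attaining $W^0(z_0+\zeta(x))$. Let $(B,\nu)$ be the associated pair, and let $\zeta^*$ be the minimizer in (5.2) for $z_0$. Testing its Euler equation with $\zeta^*$, which has zero mean, gives $\|\zeta^*\|_{L^2}\le\Lambda\|S-A\|_{L^2}$. By (5.6),

$$\begin{aligned}\int_YW^0(z_0+\zeta)&=\Phi_B(z_0)+\int g\,d\nu+\int_Y\Phi_{S(x)}(\zeta-\zeta^*)\\&\ge W^0(z_0)+c\|\zeta^*\|_{L^2}^2+c\|\zeta-\zeta^*\|_{L^2}^2.\end{aligned}$$

This proves (5.4).

By Lemma 5.1 and Corollary 4.8, $z^1$, $y$ and $p$ are smooth near $x_0$. By (3.3) and Lemma 5.1, $\nu_x$ is the Dirac mass at $\hat S(z^1(x))$ for a.e. $x$ near $x_0$. Then (5.1) gives $A=\hat S(z^1)$ there. $\square$

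## 6. Orientation of a crystal and size of the singular set

In this section $k=1$ and $K=K'\times\{0\}$. We assume:

$$\begin{gathered}K'\subset\mathcal M\text{ contains all composites of the rotations of a matrix}\\ \text{whose smallest and largest eigenvalues are }\alpha\text{ and }\beta.\end{gathered} \tag{6.1}$$

We call this matrix the crystal. Assumption (6.1) holds for the set of its polycrystals and for $\mathcal M$ itself. It also holds for the mixtures of two isotropic materials in a fixed proportion, with $\alpha$ and $\beta$ the harmonic and arithmetic means.

If $C$ is the symmetric part of $\xi\otimes\eta$ with $\xi,\eta\ne0$, then $B\in\mathcal M$ maximizes $C:B$ if and only if

$$B\Big(\frac\xi{|\xi|}+\frac\eta{|\eta|}\Big)=\beta\Big(\frac\xi{|\xi|}+\frac\eta{|\eta|}\Big),\qquad B\Big(\frac\xi{|\xi|}-\frac\eta{|\eta|}\Big)=\alpha\Big(\frac\xi{|\xi|}-\frac\eta{|\eta|}\Big). \tag{6.2}$$

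LEMMA 6.1. *We have $W(z)=\min_{B\in\mathcal M}\Phi_B(z)$.*

*Proof.* Let $B$ attain this minimum at $z=(e,j)$. Put $w=B^{-1}j$, $\xi=w+e$ and $\eta=w-e$. It suffices to find $B'\in K'$ which agrees with $B$ on $e$ and $w$.

If $\xi,\eta\ne0$, then (2.2) and (6.2) show that a rotation of the crystal does so.

Otherwise $w=\pm e$. The vector $Be$ lies in the ball with diameter $[\alpha e,\beta e]$. So it lies on the sphere with diameter $[ae,\alpha\beta e/a]$ for some $a\in[\alpha,\sqrt{\alpha\beta}]$. The planar polycrystals of $\operatorname{diag}(\alpha,\beta)$ include the matrices with eigenvalues $a$ and $\alpha\beta/a$ (see [7, section 6]). A cylindrical polycrystal, suitably rotated, thus gives $B'e=Be$. $\square$

LEMMA 6.2. *Every $z_0=(e_0,j_0)\ne0$ with $e_0\cdot j_0=0$ is nondegenerate, and $W(z_0)=\alpha|e_0|^2+|j_0|^2/\beta$. Near $z_0$, the function $W$ also depends smoothly on $(\alpha,\beta)$.*

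*Proof.* Given $z=(e,j)$ and $h\in\mathbf R$, define $e'$ and $w'$ by

$$e=e'\cosh h-w'\sinh h,\qquad j=\beta w'\cosh h-\alpha e'\sinh h.$$

With $t=\tanh h$, the condition $e'\cdot w'=0$ reads $(\beta e+tj)\cdot(j+\alpha te)=0$. It holds at $(z_0,0)$, where the derivative in $t$ is $\alpha\beta|e_0|^2+|j_0|^2>0$. So it defines a smooth function $h$ near $z_0$, with $h(z_0)=0$.

Take $B\in\mathcal M$ with $Be'=\alpha e'$ and $Bw'=\beta w'$. Then $w=B^{-1}j=w'\cosh h-e'\sinh h$, and

$$w\otimes w-e\otimes e=w'\otimes w'-e'\otimes e'.$$

By (2.2), $B$ attains $W(z)$. Hence

$$W(z)=\big(\alpha|e'|^2+\beta|w'|^2\big)\cosh2h,$$

which is smooth. Finally, $W(z)\ge\alpha|e|^2+|j|^2/\beta$ everywhere, with equality at $z_0$. This gives (4.1). $\square$

We shall use these lemmas in the following way. Consider a point where $\nabla y,\nabla p\ne0$ and $\Phi_A(z^\lambda)=W(z^\lambda)$ for $\lambda^2=|\nabla p|/|\nabla y|$. Then $\nabla u\perp\nabla v$, and $A\nabla v=\beta\nabla v$ by (2.2) and (6.2). Therefore

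$$z^\lambda\text{ is nondegenerate at that point.} \tag{6.3}$$

LEMMA 6.3. *Let $B$ be measurable with values in $\mathcal M$, and let $w\in H^1_{loc}$ satisfy $L_Bw=h\in L^\infty$. Then $h=0$ a.e. in $\{\nabla w=0\}$. If $h\equiv0$, then at a.e. point $x$ of that set, $\int_{D_r(x)}|\nabla w|^2=O(r^m)$ for every $m$.*

*Proof.* Let $x$ be a density point of $\{\nabla w=0\}$ and a Lebesgue point of $h$. Let $a(r)^2$ be the mean of $|\nabla w|^2$ over $D_r(x)$. The inequalities of Caccioppoli, Sobolev–Poincaré and Hölder give

$$a(r)\le\Lambda\Big(\frac{|D_{2r}(x)\cap\{\nabla w\neq0\}|}{|D_{2r}|}\Big)^{1/N}a(2r)+\Lambda r\|h\|_\infty.$$

The coefficient of $a(2r)$ tends to zero. This proves the second assertion, and it gives $a(r)=O(r)$ in general. The mean of $|\nabla w|$ over $D_r(x)$ is then $o(r)$. Testing the equation with a bump function at scale $r$ yields $h(x)=0$. $\square$

Let $\Omega_0$ be the largest open set where $y$, $p$, $A\nabla y$ and $A\nabla p$ are $C^\infty$. We define the singular set

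$$\Sigma=\Omega'\setminus\Omega_0,\qquad\text{where }\ \Omega'=\{x\in\Omega:f(x)\ne0,\ q(x)\ne0\}.$$

THEOREM 6.4. *Assume $k=1$ and (6.1).*

(i) *Almost every point where $\nabla y\ne0$ and $\nabla p\ne0$ belongs to $\Omega_0$. In particular, $|\Sigma|=0$.*

(ii) *If $N\ge3$, then $\dim_{\mathcal H}\Sigma\le N-\delta$, with $\delta=\delta(N,\alpha,\beta)>0$.*

*Proof.* Statement (i) follows from (3.3), (6.3), Corollary 4.8 and Lemma 6.3. We prove (ii) in three steps.

*Step 1. Normalization.* Fix an open $\omega\Subset\Omega'$. For a dyadic cube $P=x_P+RY\subset\omega$, let $a(P)^2$ and $b(P)^2$ be the means of $|\nabla y|^2$ and $|\nabla p|^2$ over $P$. The relative oscillations of $f$ and $q$ on $P$ tend to zero with $R$, uniformly in $P$. Testing the equations with a bump function, we get, for small $R$,

$$R\|f\|_{L^\infty(P)}\le\Lambda_0a(P),\qquad R\|q\|_{L^\infty(P)}\le\Lambda_0b(P), \tag{6.4}$$

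with $\Lambda_0=\Lambda_0(N,\beta)$. In particular $a,b\ge cR$.

We call $P$ *tame* if $a(P)\le R^{(1-\kappa)/2}$. Since $\nabla y\in L^2$, at most $\Lambda R^{\kappa-1-N}$ cubes of side $R$ are not tame. So the points lying in infinitely many such cubes form a set of dimension at most $N-(\kappa-1)$. As $\kappa>1$, we may discard them.

For a tame cube we consider the following triple on $Y$:

$$A(x_P+R\,\cdot),\qquad\frac{y(x_P+R\,\cdot)}{Ra},\qquad\frac{p(x_P+R\,\cdot)}{Rb}.$$

Its field with parameter $\lambda$ is the rescaling of $z^{\lambda\sqrt{b/a}}/\sqrt{ab}$. Since $W$ is homogeneous of degree two, (3.2) holds for this triple, with $\Lambda$ replaced by

$$\Lambda R^\kappa a/b\le\Lambda R^{(\kappa-1)/2}.$$

This is at most $1$ for small $R$. Hence, given $\varepsilon>0$, the triples of all small enough tame cubes belong to the class $\mathcal C(\varepsilon)$ of triples $(A,y,p)$ on $Y$ such that:

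- $A$ takes values in $\mathcal M$, and $\|\nabla y\|_{L^2}=\|\nabla p\|_{L^2}=1$;
- $L_Ay$ and $L_Ap$ are bounded by $\Lambda_0$ and have oscillation at most $\varepsilon$;
- for every $\lambda$, $\Phi_A(z^\lambda)=W(z^\lambda)$ a.e., and $z^\lambda$ is a $\Lambda_1(\lambda^2+\lambda^{-2})$-minimizer.

Here $\Lambda_1$ depends only on $N$, $\alpha$ and $\beta$.

*Step 2. An alternative.* We claim that there is an integer $M=M(N,\alpha,\beta)$ with the following property. For each triple in $\mathcal C(1/M)$ there is $m\in\{1,\dots,M\}$ for which one of these statements holds:

(a) near some closed dyadic cube of side $2^{-m}$, some $z^\lambda$ is Hölder continuous with values in a ball $U$ as in section 4;

(b) at least half of the dyadic cubes of side $2^{-m}$ satisfy $ab\le2^{-10m}$.

Suppose that $(A_n,y_n,p_n)$ is a counterexample for $M=n$. We subtract constants and pass to a subsequence. Then $A_n$ $H$-converges to some $A$, the functions $y_n$ and $p_n$ converge weakly in $H^1$ to some $y$ and $p$, and the sources converge uniformly to constants. For every $\lambda$, $z_n^\lambda\rightharpoonup z^\lambda$ in $L^2$. By the div-curl lemma,

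$$W(z_n^\lambda)=\Phi_{A_n}(z_n^\lambda)\rightharpoonup\Phi_A(z^\lambda)\quad\text{locally as measures}.$$

Assume first that there is a Lebesgue point $x_0$ of the limit with $\nabla y,\nabla p\ne0$. Take $\lambda^2=|\nabla p(x_0)|/|\nabla y(x_0)|$ and $z_0=z^\lambda(x_0)$. Choose $\rho_n\to0$ so slowly that $2^n\rho_n\to\infty$ and that $\hat z_n=z_n^\lambda(x_0+\rho_n\,\cdot)$ satisfies, in $D_2$,

$$\hat z_n\rightharpoonup z_0\ \text{ in }L^2,\qquad W(\hat z_n)\rightharpoonup\Phi_{A(x_0)}(z_0)\ \text{ as measures}.$$

The $\hat z_n$ are $\mu_n$-minimizers with $\mu_n\to0$. Apply Lemma 4.3 to $\hat z_n-z_0$ with $t=1$, and subtract the resulting field from $\hat z_n$. Since $|z|^2\le\Lambda W(z)$, almost minimality gives

$$\int_{D_1}W(\hat z_n)\le|D_r|\,W(z_0)+\Lambda\int_{D_1\setminus D_r}\big(1+W(\hat z_n)\big)+o(1).$$

Letting $n\to\infty$ and then $r\to1$, we find $\Phi_{A(x_0)}(z_0)\le W(z_0)$. By Lemma 6.1 equality holds, so $z_0$ is nondegenerate by (6.3). Theorem 4.6 now applies to $\hat z_n$ for large $n$. This gives (a), a contradiction.

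Otherwise, at a.e. $x$ one of the two limit gradients vanishes, say $\nabla y$. By Lemma 6.3, the constant source of $y$ is zero and $\nabla y$ vanishes to infinite order at $x$. Let $P_m$ be the dyadic cube of side $2^{-m}$ containing $x$, and let $a_n,b_n$ be the means associated with $y_n,p_n$. Caccioppoli's inequality and the strong $L^2$ convergence of $y_n$ give

$$\limsup_na_n(P_m)^2\le\Lambda2^{mN}\int_{3P_m}|\nabla y|^2.$$

Also $b_n(P_m)\le2^{mN/2}$. So for a.e. $x$, we have $\limsup_na_n(P_m)b_n(P_m)<2^{-10m}$ for all large $m$. For some fixed $m$ this holds on at least half of $Y$. Then (b) holds for large $n$, again a contradiction.

*Step 3. Covering.* For $\vartheta\in(0,1)$, give a cube $P$ of side $R$ the weight

$$\Pi(P)=R^N\big(a(P)b(P)/R^2\big)^\vartheta.$$

By (6.4), $\Pi(P)\ge cR^N$.

Let $P$ be small and tame, and let $m$ be given by Step 2. We call *children* of $P$ its closed dyadic subcubes of side $2^{-m}R$ which meet $\Sigma$. By the Cauchy–Schwarz inequality, the average of $ab$ over all subcubes of that side is at most $a(P)b(P)$. In case (a), one subcube is not a child, by Proposition 4.7. Hölder's inequality then bounds the total weight of the children, divided by $\Pi(P)$, by

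$$4^{M\vartheta}(1-2^{-MN})^{1-\vartheta}\quad\text{in case (a)},\qquad\tfrac12\big(2^{-8m\vartheta}+2^{(2m+1)\vartheta}\big)\quad\text{in case (b)}.$$

For $\vartheta$ small, depending only on $M$ and $N$, both bounds are less than $1$ for all $m\le M$. Choose $\delta\in(0,\kappa-1]$ such that they are at most $2^{-M\delta}$. Then the sum of $R^{-\delta}\Pi$ does not increase when a cube is replaced by its children.

Start from a small tame cube $P_0$ and repeat this replacement, keeping only tame children. We obtain families of arbitrarily small cubes with

$$\sum R^{N-\delta}\le\Lambda\sum R^{-\delta}\Pi\le\Lambda.$$

They cover the points of $\Sigma\cap P_0$ all of whose dyadic cubes inside $P_0$ are tame. Countably many such sets cover the part of $\Sigma\cap\omega$ not discarded in Step 1. Exhausting $\Omega'$ proves (ii). $\square$

*Remark 6.5.* Let $N=3$, and let $K'$ be the set of polycrystals of the crystal. Where $\nabla y$ and $\nabla p$ are independent, (6.2) fixes two eigenvalues of $A$ and their eigenvectors. Taking traces in (5.1) fixes the third. So in this part of $\Omega_0$, the optimal material is the crystal itself, with an orientation which varies smoothly.

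## 7. Applications

**First problem.** We take $K=\mathcal M\times\{0\}$ with $\alpha<\beta$, and any number of states. This includes the identification of a matrix of which only the ellipticity bounds are known.

THEOREM 7.1. *Almost every point where $\det C\ne0$ has a neighborhood in which $y$, $p$ and $A$ are $C^\infty$ and the eigenvalues of $A$ belong to $\{\alpha,\beta\}$.*

*Proof.* Let $\mathcal S$ be the set of symmetric matrices with spectrum in $\{\alpha,\beta\}$, which is a disjoint union of Grassmannians, and let $g=0$. A periodic field $\operatorname{diag}(b_1(x_2),b_2(x_3),\dots,b_N(x_1))$ is divergence free, so its homogenized matrix is its mean. Rotating such fields shows that the composites of $\mathcal S$ fill $\mathcal M$. Thus section 5 applies.

Write $C=C^+-C^-$ for the decomposition into positive and negative parts. By (3.3) and (2.2), $A$ equals $\beta$ on the range of $C^+$ and $\alpha$ on the range of $C^-$. If $C$ is invertible, then $A\in\mathcal S$.

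Let $(B,\nu)\in\mathcal G$. By (5.1),

$$\beta I-B\ge\int(\beta I-S)\,d\nu,\qquad B-\alpha I\ge\alpha^2(\alpha^{-1}I-B^{-1})\ge\frac\alpha\beta\int(S-\alpha I)\,d\nu.$$

For $T=\beta I-S$ and for $T=S-\alpha I$, we have $T^2\le(\beta-\alpha)T$. Hence

$$C:(A-B)=C^+:(\beta I-B)+C^-:(B-\alpha I)\ge c\int|S-A|^2d\nu.$$

So the point is strict, and Theorem 5.3 applies. $\square$

**Second problem.** We mix two isotropic materials with free local proportion $\theta$, and take $k=1$. Let $G_\theta$ be the set of mixtures with proportion $\theta$. Let $\alpha(\theta)$ and $\beta(\theta)$ be the harmonic and arithmetic means of the two conductivities. For a convex price $g\in C^\infty([0,1])$, we take

$$K=\{(B,g(\theta)):\theta\in[0,1],\ B\in G_\theta\}.$$

If $\theta(x)$ is the proportion of the optimal control, we define the switching function

$$\Psi=\alpha'(\theta)c_--\beta'(\theta)c_++g'(\theta),\qquad c_\pm=\tfrac12\big(|\nabla y||\nabla p|\pm\nabla y\cdot\nabla p\big).$$

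THEOREM 7.2. *The functions $\theta$, $y$, $p$, $A\nabla y$ and $A\nabla p$ are $C^\infty$ near almost every point where $\nabla y,\nabla p\ne0$ and one of the following conditions holds:*

(i) *$\theta\in\{0,1\}$ and $\Psi\ne0$;*

(ii) *$0<\theta<1$ and $g''(\theta)>0$.*

*In case (i), a neighborhood of the point is filled with one material.*

*Proof.* Each $G_t$ satisfies (6.1) with the constants $\alpha(t)$ and $\beta(t)$, the crystal being a simple laminate. Let $W^t$ be the corresponding function of section 6, so that $W=\min_t(W^t+g(t))$.

Take a Lebesgue point $x_0$ as in the statement at which (3.3) holds, and let $\theta_0=\theta(x_0)$. Choose $\lambda^2=|\nabla p|/|\nabla y|$ there. As in (6.3), $z_0=z^\lambda(x_0)=(e_0,j_0)$ satisfies

$$e_0\cdot j_0=0,\qquad|e_0|^2=c_-,\qquad|j_0|^2=\beta(\theta_0)^2c_+.$$

By Lemma 6.2,

$$W^t(z)+g(t)\ge H(t,z):=\alpha(t)|e|^2+|j|^2/\beta(t)+g(t),$$

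with equality for all $t$ when $z=z_0$. Since $1/\alpha(t)$ and $\beta(t)$ are affine, $H-g$ and $H$ are convex in $(t,z)$. By (3.3), $\theta_0$ minimizes $H(\cdot,z_0)$, whose derivative at $\theta_0$ is $\Psi(x_0)$. Under (i) or (ii), this minimizer is unique.

For $z$ near $z_0$, the minimizers of $t\mapsto W^t(z)+g(t)$ are therefore close to $\theta_0$. In case (i) they equal $\theta_0$. In case (ii) the implicit function theorem shows that there is only one, and that it is smooth in $z$. In both cases we call it $\Theta(z)$, and $W$ is smooth near $z_0$.

Let $T$ be the tangent affine function of $H(\theta_0,\cdot)$ at $z_0$. Under (i) or (ii), Taylor's formula gives

$$H(t,z)-T(z)\ge c\big(|z-z_0|^2+|t-\theta_0|^2\big)$$

near $(\theta_0,z_0)$, for $t\in[0,1]$. By convexity and quadratic growth, this holds on all of $[0,1]\times Z$ with a smaller $c$. Hence $W\ge T+c|\cdot-z_0|^2$, with equality at $z_0$, and so $z_0$ is nondegenerate.

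Corollary 4.8 now applies, and (3.3) gives $\theta=\Theta(z^\lambda)$ a.e. near $x_0$. $\square$

*Remark 7.3.* Case (i) includes linear prices. In a mixed zone with a linear price, $W$ is affine along the laminates through $z_0$, so (4.1) fails. The regularity of the lamination direction in such zones, for a general cost, is left open.
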